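# How much of a random gate must a compressor read?

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the lossy compressor of Ciliberti, Mézard and Zecchina, each bit of the message is rebuilt by a random gate from $K$ randomly chosen bits of the compressed word. We ask how many entries of the truth tables an encoder must consult when all other computation is free. The source is binary, unbiased and memoryless, and the rate $R<1$ is fixed. Let $K$ tend to infinity more slowly than the block length, and allow at least one query per source bit. Then the best distortion achievable with $2^{\tau K}$ queries per table, $0\le\tau\le1$, tends to Shannon's distortion at the reduced rate $\tau R$, for classical and quantum queries alike. For large fixed $K$ and an independent table in each constraint, there is also a sharp threshold. The best classical encoder that reads a fixed fraction $\rho\in(0,1)$ of the entries misses Shannon's bound by order $1/K$, whereas reading all of them makes the gap exponentially small in $K$.

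*Introduction.* Sparse random constraint satisfaction problems can serve as lossy compressors. A message of $M$ bits sets $M$ constraints on $N<M$ variables, an assignment of low energy is stored, and each violated constraint costs one wrong bit. With parity checks on $K$ variables, the ground state approaches Shannon's bound as $K$ grows [1,2]. Ciliberti, Mézard and Zecchina replaced the parity checks by gates with random truth tables [3,4]. Their cavity computation gives a similar ground state energy, and in their experiments survey inspired decimation comes close to it, in a time of order $2^KN\log N$.

The factor $2^K$ is the size of a truth table, and it is what confines the method to small $K$ [4]. It is not obvious that this price has to be paid. Computing the energy of an assignment takes one entry per constraint, and half of all entries satisfy the constraint. An adaptive encoder might consult only a few promising entries. A quantum encoder might be expected to save at least a square root. We shall determine how the distortion depends on the number of entries consulted, and find that neither device improves the exponent.

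The closest hardness results concern restricted algorithms. These are overlap-concentrated algorithms at large constraint density [5], and backtracking algorithms for inverting the same kind of network [6]. Our bounds apply to every encoder that learns the tables through queries.

In cryptography, classical query bounds for related constructions are proved by showing that few codewords are compatible with the queries made [7–9], and we borrow this idea. By itself it does not give a quantum bound. Yamakawa and Zhandry apply random one-bit functions to the symbols of a high-rate algebraic code, and find preimages with polynomially many quantum queries although this is classically impossible [9]. A separation for approximate optimization is given in [10]. The random-gate decoder has the same form as their function, but we shall see that it behaves in the opposite way.

Bits will take the values $\pm1$, and $h$ is the binary entropy in bits. Put

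$$I(\theta)=\tfrac{1+\theta}{2}\ln(1+\theta)+\tfrac{1-\theta}{2}\ln(1-\theta).$$

This function is convex, with $I'(\theta)=\operatorname{artanh}\theta$ and $I(\theta)\le\theta^2\ln2$. Shannon's distortion at rate $s$ for the unbiased source is

$$D_{Sh}(s)=\frac{1-\theta_s}{2},\qquad I(\theta_s)=s\ln 2,\quad \theta_s\ge0. \tag{1}$$

We fix $R=N/M\in(0,1)$ and write $\alpha=1/R$ and $\lambda=I'(\theta_R)$. Integer roundings are omitted.

*The general idea.* Each constraint $a$ draws its $K$ variables independently and uniformly from $\{1,\dots,N\}$. These draws form the *wiring*. We write $y_{\partial a}\in\{\pm1\}^K$ for the string that $a$ sees in a word $y\in\{\pm1\}^N$.

There are $r$ independent tables $f_\ell:\{\pm1\}^K\to\{\pm1\}$, each uniform among the functions that take both values equally often. Constraint $a$ uses table $\ell(a)$. With *private gates*, $r=M$ and $\ell(a)=a$. With a *list*, as in [3], $1\le r\le M$ and the $\ell(a)$ are independent and uniform.

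The message $x\in\{\pm1\}^M$ is uniform, and the word $y$ is decoded as $x_a^*=f_{\ell(a)}(y_{\partial a})$. Set

$$z_a(y)=x_a f_{\ell(a)}(y_{\partial a}),\qquad H(y)=\sum_a z_a(y).$$

The distortion of $y$ is $(1-H(y)/M)/2$. For fixed $y$ the $z_a(y)$ are independent uniform signs, so

$$\mathbb P\{H(y)\ge\theta M\}\le e^{-MI(\theta)}, \tag{2}$$

with equality up to a factor $e^{o(N)}$. Summing (2) over all words gives Shannon's bound: with probability tending to one, every word has distortion at least $D_{Sh}(R)-o(1)$.

An encoder knows $x$, the wiring and the labels $\ell(a)$. It makes at most $Q$ queries to the tables, including any made in preprocessing, and outputs a word. A classical query returns one entry $f_\ell(u)$. A quantum query applies $|\ell,u,b\rangle\mapsto f_\ell(u)^b|\ell,u,b\rangle$, with $b\in\{0,1\}$. Nothing else is restricted. Let $D_{qu}(Q)\le D_{cl}(Q)$ be the infima of the expected distortion over quantum and classical encoders.

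**Theorem 1.** *Take private gates or a list. Let $N\to\infty$ and $K\to\infty$ with $K=o(N)$. Suppose that $Q\ge M$ and $K^{-1}\log_2(Q/r)\to\tau\in[0,1]$. Then*

$$\lim D_{qu}(Q)=\lim D_{cl}(Q)=D_{Sh}(\tau R).$$

*This value can be approached with classical queries fixed in advance.*

Here $K$ may grow arbitrarily slowly. If the budget just suffices to read the tables, doubling $K$ at the same budget therefore halves the useful rate. If $\log N\ll K\ll N$, polynomially many quantum queries give distortion $1/2-o(1)$, even when the list has a single gate, although the ground state reaches Shannon's bound. The condition $Q\ge M$ leaves out a fixed list with $K\ll\log N$, where the tables are shorter than the message.

The next two results look more closely at $\tau=1$.

**Theorem 2.** *Take private gates and fix $\rho\in(0,1)$. There are positive constants $c,C,K_0$, depending only on $R$ and $\rho$, such that for each fixed $K\ge K_0$ and all large $N$,*

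$$\frac cK\le D_{cl}(\rho\,2^KM)-D_{Sh}(R)\le\frac CK,
\qquad D_{cl}(2^KM)-D_{Sh}(R)\le e^{-cK}.$$

**Theorem 3.** *Take private gates. For each fixed $K\ge K_0(R)$ and all large $N$,*

$$D_{qu}(K^{-7}2^KM)-D_{Sh}(R)\ge K^{-3}.$$

To see where $\tau R$ comes from, call a word a candidate once a small fraction of its $M$ entries has been consulted. On a random wiring there can be only about $2^{\tau N}$ candidates. When a word becomes a candidate, nearly all of its entries are still fresh, so it is hardly better than a random codeword. A quantum encoder can erase what it has consulted and change its candidates at every step. We show first that this gains only a factor of order $Q^2$.

*Quantum queries.* The entries of a balanced table are dependent, so we generate them as follows. Choose a uniform perfect matching of $\{\pm1\}^K$ for each table, and call the matched pairs *cells*. Give each cell $e$ an independent uniform sign $\xi_e$, and put $\xi_e$ and $-\xi_e$ in its two entries, in lexicographic order. By symmetry the table is uniform among balanced tables. Let $e_a(y)$ be the cell of table $\ell(a)$ containing $y_{\partial a}$. Given the wiring, labels, message and matchings, $z_a(y)$ is a known sign times $\xi_{e_a(y)}$. A query multiplies each basis vector of the workspace by $\pm1$ or by some $\pm\xi_e$.

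The following lemma uses the Fourier description of queries from [11,12].

**Lemma 1.** *For each $y$ in a set $\mathcal Y$, let $S_y$ be a set of at most $M$ cells. Let $G_y$ be an event of probability at most $\pi$ that depends only on the signs in $S_y$. Let $1\le k\le M$, and suppose that*

$$\#\{y\in\mathcal Y:\ |S_y\cap T|\ge k\}\le L$$

*for every set $T$ of at most $Q$ cells. Then an algorithm with $Q$ quantum queries outputs some $y\in\mathcal Y$ for which $G_y$ holds with probability at most*

$$\pi\,(eM/k)^k\,(1+Q\sqrt L)^2. \tag{3}$$

*Proof.* Defer all measurements to the end. Regard the state $\psi_t$ after $t$ queries as a function of $\xi$, with the $L^2$ norm for uniform $\xi$. An orthonormal basis is given by the vectors $|w\rangle\prod_{e\in T}\xi_e$, where $|w\rangle$ runs over the workspace basis. The query operator $U$ permutes this basis up to signs, adding or removing at most one cell of $T$. The other operations act only on the workspace. Thus $\psi_t$ is supported on $|T|\le t$.

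Write $G_y$ also for multiplication by the indicator of that event, and put $m=(eM/k)^k$. If $\psi$ is supported on $|T\cap S_y|\le k$, then

$$\|G_y\psi\|^2\le\pi m\|\psi\|^2. \tag{4}$$

Indeed, fix $w$ and the signs outside $S_y$. What remains is a combination of at most $\sum_{i\le k}\binom Mi\le m$ characters. By Cauchy–Schwarz, its squared modulus is everywhere at most $m$ times its mean square.

Let $P_y$ project on $|T\cap S_y|\ge k$, and define

$$\Phi_t^2=\sum_y\|G_yP_y\psi_t\|^2.$$

We have $\Phi_0=0$, and operations on the workspace leave $\Phi_t$ unchanged. Since $U$ commutes with $G_y$,

$$G_yP_yU\psi_t=UG_yP_y\psi_t+G_y[P_y,U]\psi_t.$$

For a basis vector $v$, the vector $[P_y,U]v$ equals $\pm Uv$ if the query moves $|T\cap S_y|$ between $k-1$ and $k$, and is zero otherwise. For $t<Q$, the larger of the two sets $T$ involved has at most $Q$ cells, so the first case occurs for at most $L$ words. Hence

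$$\sum_y\|[P_y,U]\psi_t\|^2\le L.$$

Each vector $[P_y,U]\psi_t$ satisfies the hypothesis of (4). The triangle inequality now gives $\Phi_{t+1}\le\Phi_t+\sqrt{\pi mL}$.

Finally, let $\Pi_y$ project on the output $y$. It commutes with $G_y$ and $P_y$. The square root of the success probability is

$$\Big(\sum_y\|\Pi_yG_y\psi_Q\|^2\Big)^{1/2}\le\Phi_Q+\Big(\sum_y\|G_y(1-P_y)\Pi_y\psi_Q\|^2\Big)^{1/2}.$$

By (4) and the orthogonality of the $\Pi_y$, the last term is at most $\sqrt{\pi m}$. This proves (3). ∎

The lemma is useful when $k/M$ is small, that is, when a small fraction of the constraints already confines the word. A random wiring has this property.

*Counting the candidates.* We prove the lower bound in Theorem 1. For $\tau=1$ it is Shannon's bound. Otherwise fix small $\epsilon,\kappa>0$, put $\sigma=\tau+\epsilon<1$ and $k=\kappa M$, and choose $\theta\in(\kappa,1)$ with

$$I(\theta-\kappa)>\sigma R\ln2+2\kappa\ln(e/\kappa). \tag{5}$$

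We show that the output has $H<\theta M$ with probability tending to one. This suffices, since $\theta$ can be taken arbitrarily close to $\theta_{\tau R}$.

Let $p(y)$ be the fraction of minus signs in $y$. At most $(N+1)2^{\sigma N}$ words have $h(p(y))\le\sigma$, and (2) disposes of them. Let $\mathcal Y$ consist of the other words.

First we check that each $y\in\mathcal Y$ uses mostly distinct cells. Call a constraint *crowded* if its table is used by more than $KM/r$ constraints. With private gates there are none. With a list, the table of a given constraint has on average at most $2M/r$ users, so the expected number of crowded constraints is at most $2M/K$. We may assume that there are at most $\kappa M/2$.

Call an uncrowded constraint $a$ *repeated* for $y$ if $e_a(y)=e_b(y)$ for some $b<a$. Fix $y\in\mathcal Y$, the labels and the matchings, and expose the wiring one constraint at a time. The string $y_{\partial a}$ has independent coordinates. Minus the binary logarithm of its probability has mean $Kh(p(y))>\sigma K$ and variance $O(K)$, uniformly in $y$. Except with probability $O(1/K)$, it is therefore a string of probability at most $2^{-(\tau+\epsilon/2)K}$. The earlier cells in its table contain at most $2KM/r$ strings. So $a$ is repeated with conditional probability at most

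$$q=O(1/K)+2K(M/r)\,2^{-(\tau+\epsilon/2)K}.$$

This tends to zero because $M\le Q$. The probability that some $y\in\mathcal Y$ has $\kappa M/2$ repeated constraints is at most $2^{N+M}q^{\kappa M/2}\to0$.

Let $S_y$ consist of the cells $e_a(y)$ of the constraints that are neither crowded nor repeated. These cells are distinct, and at most $\kappa M$ constraints are left out. Let $G_y$ be the event that the corresponding $z_a(y)$ sum to at least $(\theta-\kappa)M$. Then $H(y)\ge\theta M$ implies $G_y$, and Chernoff's bound allows $\pi=e^{-MI(\theta-\kappa)}$.

To bound $L$ we need an expansion property. For a set $A$ of constraints, let $d_A(i)$ be the number of them that see variable $i$. With probability tending to one,

$$\sum_{i\in V}d_A(i)\ge(\tau+\epsilon/2)\,kK\qquad\text{whenever } |A|=k,\ |V|=\sigma N. \tag{6}$$

Indeed, each of the $kK$ draws of $A$ falls in $V$ and differs from the earlier draws of its constraint with conditional probability at least $\sigma-K/N\ge\tau+3\epsilon/4$. By Hoeffding's inequality, a given pair $(A,V)$ fails with probability at most $e^{-\epsilon^2kK/8}$. There are at most $2^{M+N}$ pairs, and $K\to\infty$.

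Now take a set $T$ of at most $Q$ cells. Let $B_a$ be the set of strings whose cell in table $\ell(a)$ belongs to $T$. The sizes $|B_a|$ of the uncrowded constraints sum to at most $2QKM/r$. If $|S_y\cap T|\ge k$, there is a set $A$ of $k$ uncrowded constraints such that

$$y_{\partial a}\in B_a\qquad\text{for all }a\in A. \tag{7}$$

We count the solutions of (7) by the entropy argument behind Shearer's inequality [13]. Let $Y$ be uniform on them, and let $\eta_i\in[0,1]$ be the entropy in bits of $Y_i$ given $Y_1,\dots,Y_{i-1}$. The entropy of $Y_{\partial a}$ is at least the sum of $\eta_i$ over the variables seen by $a$. Therefore

$$\sum_i d_A(i)\,\eta_i\le\sum_{a\in A}\log_2|B_a|\le k\log_2\frac{2QK}{\kappa r}=(\tau+o(1))\,kK.$$

If there were $2^{\sigma N}$ solutions or more, we would have $\sum_i\eta_i\ge\sigma N$. The left side would then be at least the sum of the $\sigma N$ smallest $d_A(i)$, contradicting (6). Summing over $A$, we may take $L=(e/\kappa)^{\kappa M}2^{\sigma N}$.

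All the conditions imposed so far are independent of $\xi$. Lemma 1 bounds the success probability on $\mathcal Y$ by

$$4Q^2\,(e/\kappa)^{2\kappa M}\,2^{\sigma N}e^{-MI(\theta-\kappa)}.$$

This tends to zero by (5), since $\ln Q=O(K+\ln N)=o(N)$. ∎

Theorem 3 follows from the same lemma with the smaller threshold $k=N/K^3$. With probability tending to one, every set of $k$ constraints sees at least $k(K-4)$ distinct variables. Otherwise $4k$ of its draws would repeat earlier ones, and the probability that this happens for some set is at most

$$\binom Mk\binom{kK}{4k}\Big(\frac{kK}{N}\Big)^{4k}\le\Big(\frac{e\alpha(e/4)^4}{K}\Big)^k.$$

So (7) has at most $2^{N-k(K-4)}\prod_{a\in A}|B_a|$ solutions. With private gates $\sum_a|B_a|\le2Q$, and the sum of these products over all $A$ is at most $(2eQ/k)^k$. For $Q=K^{-7}2^KM$ we may thus take

$$L=2^N(32e\alpha K^{-4})^k.$$

Let $S_y$ consist of all $M$ cells of $y$, and let $G_y=\{H(y)\ge(\theta_R-4K^{-3})M\}$. By (2) and convexity we may take $\pi=2^{-N}e^{4\lambda\alpha k}$. Since $(eM/k)^k=(e\alpha K^3)^k$, the bound (3) is at most

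$$2^{1-N}(C_RK^3)^k+2Q^2(C_R/K)^k,$$

where $C_R$ depends only on $R$. For large fixed $K$ this tends to zero. The distortion then exceeds $D_{Sh}(R)+2K^{-3}$ with probability tending to one, which proves Theorem 3. ∎

*Reading almost everything.* Counting candidates is too crude for Theorem 2, because a typical word may now have most of its entries read. We use instead that, until nearly all the entries of a word have been read, many words far from it look equally good.

**Lemma 2.** *Take private gates and fix $\mu\in(0,1)$. There is $c'=c'(R,\mu)>0$ with the following property for each sufficiently large fixed $K$. Suppose that a deterministic classical procedure knows the wiring, message and matchings, and adaptively reads the signs of at most a fraction $1-\mu$ of the cells. Then, with probability tending to one, no word $y$ whose $M$ cells have all been read satisfies $H(y)\ge(\theta_R-c'/K)M$.*

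*Proof.* Put

$$\gamma=\frac\mu{12},\qquad k=(1-\gamma)M,\qquad j=\frac{\gamma N}{4K},\qquad d=2\alpha K,$$

and define $c'$ by $\lambda c'M/K=\gamma j$.

Call a constraint *regular* if its variables are distinct and each is seen by at most $d$ constraints. The empirical law of the variable degrees converges in probability to a Poisson law of mean $\alpha K$. Only $o(M)$ constraints repeat a variable. For large $K$, the event $\mathcal W$ that at most $\gamma M$ constraints are irregular therefore has probability tending to one.

Let $T$ be the set of cells read. For the analysis, extend the run by reading the remaining cells in a fixed order, without adding them to $T$. Put $w_a(y)=1+\theta_Rz_a(y)$. The logarithm of $\prod_aw_a(y)$ is affine in $H(y)$, has slope $\lambda$, and equals $N\ln2$ at $H(y)=\theta_RM$. A word violating the lemma thus has $\prod_aw_a(y)\ge2^Ne^{-\gamma j}$. Let $P$ be the probability that $\mathcal W$ holds and such a word exists. Taking $y$ uniform and independent of the run, we obtain

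$$P\le e^{\gamma j}\,\mathbb E\Big[\mathbf 1_{\mathcal W}\prod_a w_a(y)\,\mathbf 1\{e_a(y)\in T\}\Big]. \tag{8}$$

Choose also an independent uniform set $A$ of $j$ constraints. Let $t_*$ be the time at which the $k$-th of the cells $e_a(y)$, $a\notin A$, is read. Let $X(y)$ be the product of $w_a(y)$ over these $k$ constraints, and set

$$\phi=\prod_{a\in A}w_a(y),\qquad \chi=\mathbf 1_{\mathcal W}\prod_{a\in A}\mathbf 1\{e_a(y)\in T\}.$$

Let $\mathcal E$ be the event that query $t_*$ belongs to the original run and comes after all the cells $e_a(y)$, $a\in A$, have been read. If all cells of $y$ lie in $T$, the probability of $\mathcal E$ over the choice of $A$ is

$$\binom{k+j-1}{j}\Big/\binom Mj\ge(1-\gamma)^j\ge e^{-2\gamma j}.$$

We may therefore replace the indicators $\mathbf 1\{e_a(y)\in T\}$ in (8) by the single factor $e^{2\gamma j}\mathbf 1_{\mathcal E}$. The event $\mathcal E$ is decided at time $t_*$, and the factors $w_a(y)$ still unread at that time are independent with mean one. Averaging them gives

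$$P\le e^{3\gamma j}\,\mathbb E[\chi\phi X(y)]. \tag{9}$$

Condition on everything except the signs in the tables outside $A$. The $k$ signs entering $X(y)$ are then independent and uniform. Under the law tilted by $X(y)$, the logarithm of $X(y)$ is a sum of $k$ independent bounded terms, with total mean $kI(\theta_R)=(1-\gamma)N\ln2$. Put $b=2^{(1-\gamma/2)N}$ and $\bar X=X\mathbf 1\{X\le b\}$. Since $\mathbb E\phi=1$, Hoeffding's inequality gives

$$\mathbb E[\phi\,(X(y)-\bar X(y))]\le e^{-c_1N}, \tag{10}$$

where $c_1>0$ does not depend on $K$.

Both $\chi$ and $\phi$ depend on $y$ only through the variables seen by $A$, of which there are at most $\gamma N/4$. Let $y'$ agree with $y$ on these variables and be independent and uniform elsewhere. Averaging over the other variables and applying Cauchy–Schwarz yields

$$\mathbb E[\chi\phi\bar X(y)]^2\le\mathbb E[\chi\phi]\;\mathbb E[\phi\bar X(y)\bar X(y')]. \tag{11}$$

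Consider the last factor, and fix $\delta<1/2$ with $h(\delta)=\gamma/4$. The words $y,y'$ are within distance $\delta N$ with probability at most $2^{h(\delta)N-(1-\gamma/4)N}=1/b$. Such pairs contribute at most one, because $\bar X(y)\le b$ and $\phi X(y')$ has mean one over $\xi$.

For the other pairs, let $s$ count the constraints $a\notin A$ with $e_a(y)=e_a(y')$. Fix the tables in $A$ and build the product $X(y)X(y')$ as the cells are read. Each step multiplies it by a factor of conditional mean one, except at these $s$ cells, where the conditional mean is at most two. Hence $\phi X(y)X(y')$ has mean at most $2^s$ over $\xi$.

The wiring and matchings outside $A$ are independent of $(y,y')$. Each $a\notin A$ thus contributes to $s$ independently, with probability at most $q_K=(1-\delta)^K+1/(2^K-1)$. It follows that

$$\mathbb E[\phi\bar X(y)\bar X(y')]\le1+e^{q_KM}\le 2e^{q_KM}. \tag{12}$$

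For the other factor in (11), fix everything except $y$ and $A$, with $\mathcal W$ holding. Put

$$g_a(y)=w_a(y)\mathbf 1\{e_a(y)\in T\}\in[0,2],\qquad \bar g=\frac1M\sum_ag_a.$$

By Maclaurin's inequality, the average of $\chi\phi=\prod_{a\in A}g_a$ over $A$ is at most $\bar g^{\,j}\le e^{j(\bar g-1)}$. Irregular constraints contribute at most $2\gamma$ to $\bar g$. For a regular constraint, $y_{\partial a}$ is uniform and each cell holds one entry of each sign. So $\mathbb E_yg_a$ is exactly the fraction of cells read in table $a$.

We now use Finner's inequality [14]: if nonnegative functions $F_a$ of independent variables involve each variable at most $d$ times, then $\mathbb E\prod_aF_a\le\prod_a(\mathbb EF_a^d)^{1/d}$. Together with Hoeffding's lemma, it gives

$$\mathbb E_y\exp\Big(\frac jM\sum_{a\ \mathrm{regular}}g_a\Big)\le\exp\Big(j(1-\mu)+\frac{j^2d}{2M}\Big).$$

Since $jd/(2M)=\gamma/4$, we obtain $\mathbb E[\chi\phi]\le e^{-j(\mu-3\gamma)}\le e^{-8\gamma j}$. Combining this with (9)–(12),

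$$P\le e^{3\gamma j-c_1N}+\sqrt2\,e^{-\gamma j+q_KM/2}.$$

Here $j$ is of order $N/K$ and $q_K$ is exponentially small in $K$. Both terms tend to zero for large fixed $K$. ∎

To deduce the lower bound in Theorem 2, we must pass from entries to cells. We may assume that the encoder is deterministic. Write $n=2^K$. Let $u_a$ be the number of unread entries of table $a$, and $s_a$ the sum of the entries read. The values found in a table are draws without replacement from a balanced urn. Hoeffding's inequality, with a union bound over the number of draws, gives $\mathbb Es_a^2=o(n^2)$ as $K\to\infty$, uniformly over encoders.

The encoder does not see the matchings. Given the tables, each matching is uniform among those pairing positive with negative entries. The unread entries of the two signs number $(u_a\pm s_a)/2$, so the expected fraction of untouched cells in table $a$ is $\mathbb E(u_a^2-s_a^2)/n^2$.

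Put $\nu=(1-\rho)^2/3$. Since $\sum_au_a\ge(1-\rho)nM$, convexity shows that the overall untouched fraction has mean at least $2\nu$ for large $K$. It is therefore at least $\nu$ with probability at least $\nu$.

Now let the encoder also read the $M$ cells of its output, and stop it whenever it is about to exceed a fraction $1-\nu/2$ of the cells. For large $K$ it finishes with probability at least $\nu$. Lemma 2, with $\mu=\nu/2$, shows that its distortion exceeds $D_{Sh}(R)+c'/(2K)$ with probability at least $\nu-o(1)$. Using Shannon's bound on the remaining event, its mean distortion is at least $D_{Sh}(R)+\nu c'/(2K)-o(1)$. ∎

*Encoders that match the bounds.* For the upper bounds we search exhaustively through a set $\mathcal Y$ of words that needs few entries. We use a second moment calculation, as in [2], followed by concentration, as in [15].

The functions $z_a$ are independent when we condition on the tables and labels. With private gates they are also independent without conditioning. In either setting, put

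$$\Gamma_a=\mathbb E\,z_a(y)z_a(y'),\qquad \Gamma=\frac1M\sum_a\Gamma_a.$$

Because $x_a$ is uniform, the product $(1+\theta z_a(y))(1+\theta z_a(y'))$ has mean $1+\theta^2\Gamma_a$. Its square root has mean at most $1-\theta^2(1-\Gamma_a)/4$. Also, $H(y)\ge\theta M$ implies $\prod_a(1+\theta z_a(y))\ge e^{MI(\theta)}$. By Markov's inequality, the probability that both $H(y)$ and $H(y')$ reach $\theta M$ is at most

$$\min\Big\{e^{-2MI(\theta)+M\theta^2\Gamma},\ e^{-MI(\theta)-M\theta^2(1-\Gamma)/4}\Big\}. \tag{13}$$

Let $Z$ count the words of $\mathcal Y$ with $H\ge\theta M$. If $\mathbb EZ^2\le e^\Lambda(\mathbb EZ)^2$, then $Z>0$ with probability at least $e^{-\Lambda}$. One constraint changes $\max_{\mathcal Y}H$ by at most two, so the bounded differences inequality gives

$$\mathbb E\max_{\mathcal Y}H\ge\theta M-\sqrt{2M\Lambda}. \tag{14}$$

In Theorem 1, a fixed word suffices when $\tau=0$. For $\tau>0$, choose $0<p<p'<1/2$ with $h(p')<\tau$. Read in every table the strings with at most $p'K$ minus signs. This takes at most $r2^{h(p')K}\le Q$ queries.

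Let $\mathcal Y$ consist of the words with exactly $pN$ minus signs. For such a word, each constraint independently falls on an unread entry with probability at most $e^{-2(p'-p)^2K}$. The union bound used for repeated constraints shows that, with probability tending to one, every $y\in\mathcal Y$ has only $o(M)$ such constraints. Maximizing the known part of $H$ thus finds $\max_{\mathcal Y}H$ up to $o(M)$.

Condition on the tables and labels, and take $\theta>0$ with $I(\theta)<h(p)R\ln2$. Choose $\delta\in(0,p)$ so small that $\mathbb EZ\ge2^{h(\delta)N}$ for large $N$. Pairs at distance at most $\delta N$ then contribute at most $(\mathbb EZ)^2$ to $\mathbb EZ^2$.

For a pair at distance $tN>\delta N$, the coordinates of $(y_{\partial a},y'_{\partial a})$ are independent pairs of $p$-biased signs with correlation

$$\omega=1-\frac{t}{2p(1-p)}\ge-\frac p{1-p}.$$

Thus $|\omega|\le\omega_0$ for a constant $\omega_0<1$. Expanding $f=f_{\ell(a)}$ in the orthonormal $p$-biased Fourier basis gives

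$$\Gamma_a=\sum_S\hat f(S)^2\omega^{|S|}\le\sum_S\hat f(S)^2\omega_0^{|S|}.$$

The right side is nonnegative and does not depend on the pair. It equals $\mathbb Ef(u)f(u')$ for $p$-biased strings $u,u'$ with correlation $\omega_0$. Distinct entries of a random balanced table are negatively correlated, so its average over $f$ is at most

$$\mathbb P\{u=u'\}=[1-2p(1-p)(1-\omega_0)]^K\to0.$$

With probability tending to one over the tables and labels, all these pairs therefore have $\Gamma\le o(1)$. The first bound in (13) gives $\Lambda=o(N)$, and (14) gives mean distortion at most $(1-\theta)/2+o(1)$. Letting $h(p)\uparrow\tau$ and $\theta\uparrow\theta_{\tau R}$ completes Theorem 1. ∎

For Theorem 2, let $\mathcal Y$ be the subcube in which the first $\sigma N$ variables are free and the others equal $+1$, where $\sigma\in[1/2,1]$. This time we also average over the tables. At distance $tN$ we have $\Gamma\le(1-t)^K\le e^{-Kt}$.

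Put $\epsilon=e^{-K/20}$ and define $\theta$ by $I(\theta)=R(\sigma\ln2-\epsilon)$, so that $\mathbb EZ=e^{\epsilon N+o(N)}$. For large $K$ we have $\alpha\theta^2\ge\alpha I(\theta)/\ln2\ge2/5$. Hence

$$M\theta^2(1-\Gamma)/4\ge N\min(Kt,1)/20.$$

Fix $\delta\in(0,1)$ with $\delta\ln(e/\delta)=1/20$. There are at most $e^{Nt\ln(e/t)}$ words at distance $tN$ from a given word, and for $t\le\delta$,

$$t\ln(e/t)-\min(Kt,1)/20\le\max_{u>0}\big[u\ln(e/u)-Ku/20\big]=\epsilon.$$

By the second bound in (13), pairs with $t\le\delta$ contribute at most $e^{o(N)}(\mathbb EZ)^2$ to $\mathbb EZ^2$. The first bound handles the other pairs and gives $\Lambda=Me^{-\delta K}+o(N)$. Since $s\mapsto\theta_s$ is Lipschitz on $[R/4,R]$, (14) shows that for large $K$ and $N$ the best word of $\mathcal Y$ has mean distortion at most

$$D_{Sh}(R)+C'(1-\sigma)+e^{-cK},$$

with positive constants $C',c$ depending only on $R$.

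Taking $\sigma=1$ proves the last assertion of Theorem 2. In general, the subcube needs on average at most $(1+\sigma)^K\le2^Ke^{-K(1-\sigma)/2}$ entries per table. For $\sigma=1-(2/K)\ln(2/\rho)$, this is at most $\rho2^K/2$. By the law of large numbers the budget $\rho2^KM$ suffices with probability tending to one, and otherwise the encoder outputs a fixed word. This gives the upper bound $C/K$ and completes Theorem 2. ∎

*Conclusions.* For random gates on a random wiring, the factor $2^K$ cannot be removed by a better encoder. Under the hypotheses of Theorem 1, saving a fraction of the exponent wastes the same fraction of the rate. With private gates and large $K$, a classical encoder keeps the exponentially small gap to Shannon's bound only if it reads a fraction of the entries tending to one.

These are statements about queries. The lower bounds also limit running time, but our matching encoders take exponential time. One quantum question remains open. Oracle interrogation [16] recovers a table of $n$ entries from $\rho n$ quantum queries, with error exponentially small in $n$, for any fixed $\rho>1/2$. The lower bound of Theorem 2 therefore fails for quantum encoders in that range. Theorem 3 shows that $K^{-7}2^K$ quantum queries per table are too few for an exponentially small gap, and we do not know whether $2^{K-1}$ is the true threshold.

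**References**

[1] S. Ciliberti and M. Mézard, *The theoretical capacity of the Parity Source Coder*, arXiv:cond-mat/0506652.

[2] E. Martinian and M. J. Wainwright, *Analysis of LDGM and compound codes for lossy compression and binning*, arXiv:cs/0602046.

[3] S. Ciliberti, M. Mézard and R. Zecchina, *Lossy data compression with random gates*, Phys. Rev. Lett. **95**, 038701 (2005).

[4] S. Ciliberti, M. Mézard and R. Zecchina, *Message passing algorithms for non-linear nodes and data compression*, arXiv:cond-mat/0508723.

[5] C. Jones, K. Marwaha, J. S. Sandhu and J. Shi, *Random Max-CSPs inherit algorithmic hardness from spin glasses*, arXiv:2210.03006.

[6] J. Cook, O. Etesami, R. Miller and L. Trevisan, *On the one-way function candidate proposed by Goldreich*, ECCC TR12-175.

[7] U. Maurer and S. Tessaro, *Domain extension of public random functions: beyond the birthday barrier*, CRYPTO 2007.

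[8] I. Haitner, Y. Ishai, E. Omri and R. Shaltiel, *Parallel hashing via list recoverability*, CRYPTO 2015.

[9] T. Yamakawa and M. Zhandry, *Verifiable quantum advantage without structure*, arXiv:2204.02063.

[10] M. J. Kramer, E. Gil-Fuster, B. D. M. Jones, J. Eisert and F. J. Schreiber, *A provable quantum advantage for approximate optimization via decoded quantum interferometry*, arXiv:2610.02145.

[11] R. Beals, H. Buhrman, R. Cleve, M. Mosca and R. de Wolf, *Quantum lower bounds by polynomials*, J. ACM **48**, 778 (2001).

[12] M. Zhandry, *How to record quantum queries, and applications to quantum indifferentiability*, CRYPTO 2019.

[13] F. R. K. Chung, R. L. Graham, P. Frankl and J. B. Shearer, *Some intersection theorems for ordered sets and graphs*, J. Combin. Theory A **43**, 23 (1986).

[14] H. Finner, *A generalization of Hölder's inequality and some probability inequalities*, Ann. Probab. **20**, 1893 (1992).

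[15] A. M. Frieze, *On the independence number of random graphs*, Discrete Math. **81**, 171 (1990).

[16] W. van Dam, *Quantum oracle interrogation: getting all information for almost half the price*, FOCS 1998.
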